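# The Price of Logical Independence in Tree-Augmented Naive Credal Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-augmented naive credal classifiers run in linear time because their local credal sets are specified separately. This paper determines the statistical cost of that assumption. The graph is taken to be known and correct, the training data are complete, and a classifier must keep the optimal class of each given instance with probability at least $1-\delta$, where $\delta\le1/100$. With $n$ attributes, cell probabilities bounded away from zero and large samples, separate specification multiplies the sample size needed for determinate answers by $\Theta(\sqrt n)$, in the worst case over trees and instances. The factor can be avoided, still in linear time, by adapting the local sets to the number of observed attributes. The upper bounds rest on a moment inequality that holds for every query of every discrete Bayesian network. It also yields finite-sample error bars for such queries.

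**Keywords:** Credal classification, Logical independence, Bayesian networks, Imprecise Dirichlet model, Sample complexity.

## 1 Introduction

A credal classifier returns several classes when the data do not single out one. It should therefore meet two demands: it should seldom discard the best class, and it should become determinate as soon as the data allow.

Fagiuoli and Zaffalon [6] extended tree-augmented naive Bayes classifiers (TANs [7]) to sets of distributions. Their *tree-augmented naive credal classifier* (TANC) treats a partially observed instance in time linear in the number $n$ of attributes. The algorithm needs one assumption, the *logical independence* of the local credal sets. They regard this assumption as an exchange of caution for speed, and leave the terms of the exchange to experiment.

Later work reduced caution by linking the local priors, for naive Bayes [15] and for TANs [2]. Other approaches use the likelihood [1], or measure how large a perturbation a prediction survives [4]. To our knowledge, this literature contains no lower bound on the caution that logical independence forces on every inducer.

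Neither of the familiar ways of inducing local sets meets both demands. Walley's intervals [14], used in [6], have length of order $1/N$ for a sample of size $N$. This is below the sampling error, so each of two equally probable classes can be discarded with probability close to $1/2$. Simultaneous confidence intervals avoid this defect, but their lengths add up along an instance. They locate the log-odds to within $n/\sqrt N$ at best, while the sampling error is of order $\sqrt{n/N}$. The error bars of Van Allen, Greiner and Hooper [12], which are the closest earlier result, have the right length, but are justified only asymptotically and for a fixed network.

This paper makes three contributions, all for a known graph and complete training data.

- Local intervals that are too short to contain the true parameters still give valid bounds on any query, after one multiplicative correction. The correction does not depend on the network (Theorem 2).
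- For distributions with cell probabilities bounded away from zero and large samples, the worst-case price of logical independence is a factor of order $\sqrt n$ in sample size (Theorem 1). The lower bound is proved on star-shaped trees and covers every inducer.
- The price is not needed for linear time. It disappears when the algorithm of [6] is run on intervals chosen according to the number of observed attributes.

Section 2 gives the definitions and the main theorem. Section 3 proves the inequality. Section 4 constructs the classifiers, and Section 5 proves the lower bound.

## 2 Basic concepts

### 2.1 Notations

Each variable $X$ has a finite set of states $\Omega_X=\{1,\dots,|\Omega_X|\}$, with $|\Omega_X|\ge2$. The class is $C$ and the attributes are $A_1,\dots,A_n$. The largest number of states of an attribute is $\overline\Omega$. An *instance* $e$ assigns values to $m$ of the attributes, $0\le m\le n$.

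The data are $N$ independent complete records, and $\Pr$ and $\mathbb E$ refer to their randomness. We write $L=\log(1/\delta)$ and $\sigma(\eta)=1/(1+e^{-\eta})$. The *logit* of $t$ is $\sigma^{-1}(t)$.

### 2.2 Credal sets and TANCs

In a TAN graph, $C$ is a parent of each attribute, and each attribute has at most one other parent. A *credal set* $\mathcal P$ is the convex hull of finitely many distributions. Class $c$ *dominates* $c'$ on $e$ if

$$\min_{P\in\mathcal P}\;\big(P[c,e]-P[c',e]\big)>0,\tag{1}$$

and the classifier returns the undominated classes.

A TANC has a local credal set for each node and each state of its parents. Its set $\mathcal P$ is generated by all combinations of local choices. The freedom to combine them is what logical independence means.

A *cell* of a node $X$ is an event $\{X=x,\,Pa(X)=u\}$. A distribution that factorizes along the graph is *$\gamma$-regular* if each cell has probability at least $\gamma$.

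### 2.3 Validity and caution

Fix a TAN graph, $N$, $\delta$ and $\gamma$. A *learner* maps the data and an instance to a non-empty set of classes, possibly at random. An *inducer* is a learner that builds one credal set from the data and applies (1) to all instances. It is a *TANC inducer* if that set is always a TANC on the given graph.

Let $P[e]>0$. A class $c^*$ is *optimal* if it maximizes $P[c,e]$. The *margin* of $e$ is then $\min_{c\ne c^*}\log(P[c^*,e]/P[c,e])$.

A learner is **valid** if, for every $P$ that factorizes along the graph, every $e$ with $P[e]>0$ and every optimal class $c^*$, it discards $c^*$ with probability at most $\delta$. No regularity is assumed here.

A learner has **caution at most $\kappa$** if, for every $\gamma$-regular $P$ and every instance with $m$ observed attributes and margin $\Delta>0$, it returns $\{c^*\}$ with probability at least $1-\delta$ whenever

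$$N\ge\kappa\,\frac{(m+1)L}{\Delta^2}.$$

Thus $\kappa$ measures caution in units of sample size.

**Theorem 1** *Let $\delta\le1/100$ and $\gamma\le1/30$. There is a constant $K$, depending only on $\gamma$, such that for every TAN graph and every $N\ge K(n+L)$:*

*(a) some valid TANC inducer has caution at most $K\sqrt n$;*

*(b) some valid inducer, not restricted by logical independence, has caution at most $K$;*

*(c) some valid learner has caution at most $K$ and classifies an instance from the cell counts in $O(n\overline\Omega^2|\Omega_C|+|\Omega_C|^3)$ operations.*

*Conversely, let all variables be binary and let the attribute tree be a star rooted at its centre. Let $n$ exceed an absolute constant, and let $N\ge n^{5/2}L$. Then:*

*(d) no valid TANC inducer has caution at most $10^{-5}\sqrt n$, and no valid learner has caution at most $1/3$.*

## 3 The core inequality

In this section the graph is any directed acyclic graph.

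We split each local distribution into binary choices. A *switch* is a triple $i=(X,u,j)$ with $j<|\Omega_X|$. Its parameter is

$$\theta_i=P[X=j\mid X\ge j,\ Pa(X)=u].$$

A record *reaches* $i$ if $Pa(X)=u$ and $X\ge j$. Let $N_i$ be the number of such records, and $S_i$ the number of them with $X=j$. If there are $d$ switches, each $q\in[0,1]^d$ defines a Bayesian network $P_q$ on the graph, and every such network arises in this way. The data come from $P_\theta$.

A *query* is a ratio $R=F/H$ of non-negative functions on $[0,1]^d$ that are affine in each coordinate. We put $0/0=0$. Probabilities of events are functions of this kind, so conditional probabilities and posterior odds are queries.

For an integer $k\ge1$, define

$$I_i^k=\left[\frac{S_i-k+1}{N_i+1},\ \frac{S_i+k}{N_i+1}\right]\cap[0,1],\qquad \mathcal B_k=\prod_iI_i^k.\tag{2}$$

The interval $I_i^1$ is Walley's interval with $s=1$.

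We also define a penalty, which is needed only for the error bars of Section 3.3. Suppose that $I_i^k\subset(0,1)$. Let $w_i$ and $W_i$ be the lengths of $I_i^1$ and $I_i^k$ on the logit scale, and let $h_i(t)$ be the distance from $t$ to $I_i^1$ on that scale. Put

$$\tau_i=w_ie^{2W_i},\qquad\alpha_i(t)=\frac{h_i(t)^2}{2\tau_i}.$$

If $I_i^k$ contains $0$ or $1$, put $\alpha_i=0$.

### 3.1 A single switch

**Proposition 1** *Let $S$ be binomial with $M$ trials and parameter $\theta$, and let $I^k$ and $\alpha$ be defined from $M$ and $S$ as above. Let*

$$r(t)=\frac{a_1t+a_0(1-t)}{b_1t+b_0(1-t)}$$

*have positive coefficients. There is a choice $t(S)\in I^k$ such that*

$$\mathbb E\big[r(t(S))^k\,e^{\alpha(t(S))}\big]\le r(\theta)^k.$$

**Proof.** If $r$ is constant, take $t(S)=S/(M+1)$. Otherwise we may assume that $r$ is increasing, by exchanging successes and failures.

Let $\varphi(\eta)=\log r(\sigma(\eta))$ for $\eta\in[-\infty,\infty)$. Put $p_a=a_1e^\eta/(a_1e^\eta+a_0)$, and define $p_b$ likewise. For finite $\eta$,

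$$\varphi'=p_a-p_b\in(0,1),\qquad|(\log\varphi')'|=|1-p_a-p_b|\le1.\tag{3}$$

*Step 1: a sequence of estimates.* Let $\ell(x)=\log\frac{x}{M+1-x}$. Define $\eta_0(x)=\ell(x)$, $\eta_j(0)=-\infty$, and

$$\eta_{j+1}(x)=\eta_j(x)-\varphi(\eta_j(x))+\varphi(\eta_j(x-1)),\qquad1\le x\le M.\tag{4}$$

The function $\varphi$ is increasing and 1-Lipschitz. By induction, each $\eta_j$ is non-decreasing in $x$ and $\eta_j(x-1)\le\eta_{j+1}(x)\le\eta_j(x)$. Hence

$$\ell\big((x-j)^+\big)\le\eta_j(x)\le\ell(x).\tag{5}$$

*Step 2: their product.* Put $z_j(x)=\Pr[S=x]\exp\sum_{i<j}\varphi(\eta_i(x))$. Then

$$(1-\theta)\,z_j(x)\,e^{\eta_j(x)}=\theta\,z_j(x-1),\qquad1\le x\le M.\tag{6}$$

For $j=0$ this is the relation between consecutive binomial probabilities, and (4) carries it from $j$ to $j+1$.

Fix $j$, write $o_x=e^{\eta_j(x)}$, and set

$$U_1=\sum_x\frac{z_j(x)\,o_x}{b_1o_x+b_0},\qquad U_0=\sum_x\frac{z_j(x)}{b_1o_x+b_0}.$$

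Since $o_0=0$ and $o_x\ge o_{x-1}$, identity (6) gives $(1-\theta)U_1\le\theta U_0$. Therefore

$$\frac{\sum_xz_{j+1}(x)}{\sum_xz_j(x)}=\frac{a_1U_1+a_0U_0}{b_1U_1+b_0U_0}=r\Big(\frac{U_1}{U_0+U_1}\Big)\le r(\theta).$$

It follows that $\mathbb E\exp\sum_{j<k}\varphi(\eta_j(S))\le r(\theta)^k$.

*Step 3: reduction to one estimate.* It remains to find, for each value $x$ of $S$, a point $t\in I^k$ with

$$k\log r(t)+\alpha(t)\le\sum_{j<k}\varphi(\eta_j(x)).\tag{7}$$

If $I^k$ contains $0$ or $1$, its left endpoint works, by (5).

Otherwise, let $J$ be the logit image of $I^k$ and $v=\max_J\varphi'$. By (3), $\varphi'\ge ve^{-W}$ on $J$. The function $\log(t(1-t))$ is 1-Lipschitz on the logit scale. So, by the mean value theorem, the increments of $\ell$ within $J$ are at most $D=we^W$. We claim that

$$\eta_j(y)\ge\ell(x)-D(x-y)-jvD\qquad\text{for }x-k+1+j\le y\le x.\tag{8}$$

This holds for $j=0$. In the inductive step, $\eta_j(y-1)$ and $\eta_j(y)$ lie in $J$ by (5). Then (4) gives $\eta_{j+1}(y)\ge(1-v)\eta_j(y)+v\eta_j(y-1)$, which proves the claim.

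Let $h=\min\{(k-1)vD,\ \ell(x)-\ell(x-k+1)\}$ and $t=\sigma(\ell(x)-h)\in I^k$. By (5) and (8), $\eta_j(x)\ge\ell(x)-\min\{h,jvD\}$ for $j<k$. Thus

$$\sum_{j<k}\big(\varphi(\eta_j(x))-\log r(t)\big)\ge ve^{-W}\sum_{j\ge0}(h-jvD)^+\ge\frac{h^2}{2De^W}=\alpha(t),$$

which is (7). ■

### 3.2 The whole network

**Theorem 2** *For every graph, every $\theta$, every $N$, every integer $k\ge1$ and every query with $H(\theta)>0$,*

$$\mathbb E\Big[\min_{q\in\mathcal B_k}R(q)^k\,e^{\sum_i\alpha_i(q_i)}\Big]\le R(\theta)^k.\tag{9}$$

*In particular, for every $\rho>0$,*

$$\Pr\Big[\min_{\mathcal B_k}R>\rho\,R(\theta)\Big]\le\rho^{-k}.\tag{10}$$

**Proof.** Number the switches $(X,u,j)$ by a topological order of the nodes $X$, then by $u$, then by $j$. Generate the data by tossing an independent $\theta_i$-coin for each record and each switch $i$. The coins of earlier switches determine which records reach $i$. Given those coins, $N_i$ is known and $S_i$ is binomial.

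Suppose first that $F$ and $H$ are positive. We choose $t_1,\dots,t_d$ in turn. Given the coins of the switches before $i$, apply Proposition 1 to

$$r(t)=R(t_1,\dots,t_{i-1},t,\theta_{i+1},\dots,\theta_d),$$

and let $t_i$ be the resulting choice. Then

$$R(t_1,\dots,t_i,\theta_{i+1},\dots,\theta_d)^k\exp\sum_{l\le i}\alpha_l(t_l),\qquad i=0,\dots,d,$$

is a supermartingale. Its first term is $R(\theta)^k$, and its last term is at least the minimum in (9).

In general, apply this case to $R_\varepsilon=(F+\varepsilon)/(H+\varepsilon)$ and let $\varepsilon\to0$. If $q_\varepsilon\to q$, then $\liminf R_\varepsilon(q_\varepsilon)\ge R(q)$. The box is compact and the penalties are continuous on it, so Fatou's lemma gives (9). Finally, (10) follows from $\alpha_i\ge0$ and Markov's inequality. ■

The choices $t_i$ depend on $\theta$, but the minimum in (9) does not. The theorem makes no claim that $\theta\in\mathcal B_k$, and this is why it needs no union bound over the switches.

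Several ingredients have precedents. Sets too small to be confidence regions are used in robust optimization, with asymptotic [5] or Bayesian [10] guarantees. Local corrections of order $1/N_i$, balanced by a global parameter, appear in reinforcement learning [9]. Allowing for one extra observation is the device behind Venn predictors [13]. Inequality (9) defines an e-value [11], and its form resembles Maurey's infimum-convolution inequality [8]. Recursion (4) is the upwind scheme for a scalar conservation law [3].

### 3.3 Error bars

Theorem 2 gives a finite-sample counterpart of the error bars of [12]. This subsection is not needed for Theorem 1.

Assume $F(\theta),H(\theta)>0$. Let $\hat q_i=S_i/N_i$, and let $g_i(q)$ be the derivative of $\log R$ with respect to the logit of $q_i$. If all the intervals $I_i^k$ lie in $(0,1)$, put

$$G_i=|g_i(\hat q)|+\tfrac12\sum_lW_l,\qquad b=\frac Lk+\sum_i\Big(G_iw_i+\frac k2G_i^2\tau_i\Big).$$

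Otherwise put $b=\infty$, so that the bound below is vacuous. For a regular $\theta$, let $\pi_i$ be the probability of reaching switch $i$, and let

$$V=\sum_i\frac{g_i(\theta)^2}{\pi_i\theta_i(1-\theta_i)}.$$

Then $V/N$ is the delta-method variance of $\log R(\hat q)$.

**Proposition 2** *For every $N$ and $k$, $\Pr[\log R(\hat q)-\log R(\theta)>b]\le\delta$, and the same bound holds for the opposite deviation.*

*Moreover, fix $\delta$ and $\gamma$. Along any sequence of $\gamma$-regular networks and queries with $d/N\to0$, $V/d$ bounded away from zero and $k\sim\sqrt{2LN/V}$, we have $b/\sqrt{2LV/N}\to1$ in probability.*

**Proof.** In logit coordinates $\eta$,

$$R=\frac{\sum_{s\in\{0,1\}^d}F(s)e^{\eta\cdot s}}{\sum_{s\in\{0,1\}^d}H(s)e^{\eta\cdot s}}.$$

The first and second derivatives of $\log R$ are therefore differences of means and of covariances of binary variables. They are bounded in absolute value by $1$ and $1/2$. If $b<\infty$, then $|g_i|\le G_i$ on $\mathcal B_k$. Since $\hat q_i\in I_i^1$, every $q\in\mathcal B_k$ satisfies

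$$k\log R(q)+\sum_i\alpha_i(q_i)\ \ge\ k\log R(\hat q)+\sum_i\Big(\frac{h_i^2}{2\tau_i}-kG_i(w_i+h_i)\Big)\ \ge\ k\big(\log R(\hat q)-b\big)+L,$$

where $h_i=h_i(q_i)$. Markov's inequality and (9) give the first claim. For the opposite deviation, exchange $F$ and $H$.

Now consider the sequence. We have $V\le d/\gamma^2$, so $k$ is of order $\sqrt{N/d}$ and tends to infinity. By Hoeffding's inequality, all cell frequencies converge uniformly in probability. Hence $Nw_i\pi_i\theta_i(1-\theta_i)\to1$ uniformly in $i$, and $\sum_lW_l=O(dk/N)\to0$.

Each $g_i$ is the difference of two queries with values in $[0,1]$, namely $q_iF(q)|_{q_i=1}/F(q)$ and its analogue for $H$. Unless such a query vanishes identically, apply (10) to it and to its reciprocal. Its logarithms at $\hat q$ and at $\theta$ then differ by at most $k^{-1/2}+\sum_lW_l$, except with probability $2e^{-\sqrt k}$.

This bound is uniform in $i$ and the $g_i$ are bounded, so $d^{-1}\sum_i|G_i^2-g_i(\theta)^2|\to0$ in probability. Consequently

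$$b=\frac Lk+\frac{kV}{2N}\big(1+o(1)\big)+O\Big(\frac dN\Big)=\sqrt{\frac{2LV}N}\,\big(1+o(1)\big)$$

in probability. ■

The normal approximation has the quantile $z_\delta$ in place of $\sqrt{2L}$. The ratio of the two tends to one as $\delta\to0$.

## 4 Inducing valid classifiers

We return to TAN graphs and prove parts (a)–(c) of Theorem 1.

### 4.1 The inducer

Let $\rho_k=(|\Omega_C|/\delta)^{1/k}$. The classifier $\Gamma_k$ discards $c'$ when some class $c$ satisfies

$$\min_{q\in\mathcal B_k}\big(P_q[c,e]-\rho_kP_q[c',e]\big)>0.\tag{11}$$

**Proposition 3** *For every $k$ and $N$, $\Gamma_k$ is a valid TANC inducer.*

**Proof.** For each node and each state of its parents, take the convex hull of the local distributions allowed by (2). This is a polytope, because the local distribution is affine in each switch.

At the class node, replace each vertex $p$ by the distributions proportional to $(p_cs_c)_c$, with $s\in\{1,\rho_k\}^{\Omega_C}$. For the resulting TANC, test (1) is equivalent to (11).

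If $c^*$ is optimal, the query $P_q[c,e]/P_q[c^*,e]$ is at most $1$ at $\theta$. By (10), $c$ dominates $c^*$ with probability at most $\delta/|\Omega_C|$. Summing over $c$ proves validity. ■

### 4.2 Computational complexity

Fix $c$. For an attribute $X$ whose attribute parent, if any, is in state $u$, define

$$\underline\mu_X(u)=\min_p\ \sum_{x\text{ compatible with }e}p(x)\prod_{Y\text{ child of }X}\underline\mu_Y(x),\tag{12}$$

where $p$ ranges over the local set of $X$ given $(c,u)$. This recursion combines the absorption and removal operations of [6, Section 3.1]. It is shown there that the product of $\underline\mu_X$ over the roots is the minimum of $P[e\mid c]$, and that the maximum is obtained in the same way.

For our sets, a minimum $\min_p\sum_xp(x)f(x)$ takes $O(|\Omega_X|)$ operations. It equals $v_1$ in the backward recursion

$$v_{|\Omega_X|}=f(|\Omega_X|),\qquad v_j=\min_t\big(tf(j)+(1-t)v_{j+1}\big),$$

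where $t$ ranges over the two endpoints of the interval of the $j$th switch.

All the extremes of $P[e\mid c]$ therefore cost $O(n\overline\Omega^2|\Omega_C|)$ operations. Each test (11) is one further minimum at the class node. The total is $O(n\overline\Omega^2|\Omega_C|+|\Omega_C|^3)$, whatever the value of $k$.

### 4.3 Caution

From here on, $K$ denotes a constant that depends only on $\gamma$ and may grow from line to line. We assume that each node has at most $1/\gamma$ cells. Otherwise no distribution is $\gamma$-regular, and Proposition 3 already proves (a)–(c).

Let $\mathcal R=[\gamma/8,\,1-\gamma/8]^d$. The next result shows that unobserved attributes, however many, have a total influence of order $m$.

**Proposition 4** *On $\mathcal R$, the gradient of $\log P_q[c,e]$ in logit coordinates has $\ell_1$ norm at most $K(m+1)$ and Euclidean norm at most $K\sqrt{m+1}$.*

**Proof.** Each partial derivative lies in $[-1,1]$, because $P_q[c,e]$ is non-negative and affine in each $q_i$. So the first bound implies the second. The switches of $C$ and of the observed attributes contribute at most $(m+1)/\gamma$ to the $\ell_1$ norm.

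On $\mathcal R$, all local conditional probabilities are at least some $\gamma'>0$ that depends only on $\gamma$. Define $\mu_X$ as in (12), using the single network $P_q$, and let $f_X=\prod_{Y\text{ child of }X}\mu_Y$. For a positive function $f$, put $o(f)=1-\min f/\max f$. Then $o(f_X)\le\sum_Yo(\mu_Y)$, the sum being over the children of $X$.

If $X$ is observed, then $o(\mu_X)\le1$. If $X$ is unobserved, then

$$\min f_X+\gamma'(\max f_X-\min f_X)\le\mu_X(u)\le\max f_X,$$

so $o(\mu_X)\le(1-\gamma')\,o(f_X)$. Let $\Sigma$ be the sum of $o(f_X)$ over the unobserved attributes. Each attribute has at most one attribute parent, so $\Sigma\le m+(1-\gamma')\Sigma$. Hence $\Sigma\le m/\gamma'$.

Consider a switch of an unobserved $X$ given $(c,u)$. It affects $P_q[c,e]$ only through $\mu_X(u)$, and $P_q[c,e]$ is affine in $\mu_X(u)$ with non-negative coefficients. The derivative of $\mu_X(u)$ is at most $\max f_X-\min f_X$ in absolute value, while $\mu_X(u)\ge\gamma'\max f_X$. This switch therefore contributes at most $o(f_X)/\gamma'$.

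Such switches contribute at most $m/(\gamma\gamma'^2)$ in total. Attribute switches conditional on other classes contribute nothing. ■

**Proof of Theorem 1(a) and (c).** Let $\mathcal E$ be the event that every cell contains at least $\gamma N/2$ records. If $\theta$ is $\gamma$-regular and $N\ge K(n+L)$, the Chernoff bound gives

$$\Pr[\text{not }\mathcal E]\le\frac{n+1}{\gamma}\,e^{-\gamma N/8}\le\frac\delta2.$$

Let $k\le\gamma N/4$. On $\mathcal E$ we have $\mathcal B_k\subseteq\mathcal R$, and each side of the box has logit length at most $Kk/N$.

Let $c^*$ be optimal, and let $R_c(q)=P_q[c,e]/P_q[c^*,e]$. By Proposition 4, on $\mathcal E$ the function $\log R_c$ varies over $\mathcal B_k$ by at most $K(m+1)k/N$. Apply (10) with $\rho^k=2|\Omega_C|/\delta$. For every $\theta$, regular or not,

$$\Pr\Big[\mathcal E\text{ and, for some }c,\ \max_{\mathcal B_k}\log R_c>\log R_c(\theta)+\varepsilon_k\Big]\le\frac\delta2,\qquad\varepsilon_k=K\Big(\frac Lk+\frac{(m+1)k}N\Big).\tag{13}$$

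We may take $K$ so large that $\log\rho_k\le\varepsilon_k$. Suppose that $\theta$ is regular and the margin is at least $3\varepsilon_k$. Then, with probability at least $1-\delta$, $c^*$ dominates every other class in (11).

For $1\le\lambda\le n+1$, choose $k=\lceil\sqrt{LN/\lambda}\,\rceil$. Since $N\ge K(n+L)$, we have $k\le2\sqrt{LN/\lambda}\le\gamma N/4$, and

$$\varepsilon_k\le K\sqrt{\frac{(m+1)L}N}\left(\sqrt{\frac\lambda{m+1}}+\sqrt{\frac{m+1}\lambda}\right).\tag{14}$$

For (a), take $\lambda=\sqrt{n+1}$ for all instances. The bracket is at most $2(n+1)^{1/4}$, so the caution is at most $K\sqrt n$.

For (c), take $\lambda=m+1$. The bracket equals $2$, so the caution is at most $K$. Validity is preserved because $k$ depends on the instance and not on the data. Section 4.2 gives the running time. ■

Neither of these two classifiers needs to know $\gamma$.

### 4.4 A credal set without logical independence

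The learner in (c) uses different credal sets for different values of $m$. We now show that one credal set is enough if it need not be separately specified.

**Proof of Theorem 1(b).** If $\mathcal E$ fails, use the set of all distributions. If it holds, define a network $q^{c,e}$ for each class $c$ and each instance $e$, as follows.

Put $\zeta=K_1\sqrt{L/((m+1)N)}$ and start from $\hat q$. Consider the distribution of $C$, and the distributions of the observed attributes conditional on $c$. In each of them, let $x$ be the value specified by $(c,e)$. Lower the logits of the switches $j<x$ by $\zeta$, and raise the logit of switch $x$, if it exists, by $\zeta$. The credal set is the convex hull of all the networks $q^{c,e}$.

For $N\ge K(n+L)$ these networks lie in $\mathcal R$. The change multiplies each local probability of an observed value given $c$ by at least $e^{\gamma\zeta/8}$. It does the same to each ratio $P[c]/P[c']$, $c'\ne c$. So it raises the log-odds of $c$ against every other class, on $e$, by at least $\gamma\zeta(m+1)/8$.

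Choose $K_1$ so that this gain exceeds the bound (14) with $\lambda=m+1$. On $\mathcal E$, outside the event in (13), an optimal class $c^*$ is then optimal under $q^{c^*,e}$, and hence undominated. Off $\mathcal E$ no class is dominated. This proves validity.

Every generating network is within Euclidean logit distance $K\sqrt{L/N}$ of $\hat q$. By Proposition 4, its log-odds on any instance with $m$ observed attributes differ from those of $\hat q$ by at most $K\sqrt{(m+1)L/N}$. For regular $\theta$, (13) now shows that $c^*$ dominates all other classes with probability at least $1-\delta$, once the margin is at least $K\sqrt{(m+1)L/N}$. ■

## 5 The price of logical independence

The proof of Theorem 1(d) sets three requirements against each other. Determinacy on short instances limits the imprecision at the class node. Determinacy on long instances limits the average imprecision of the attributes. On instances of length about $\sqrt n$, too little imprecision is then left for validity.

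Let $A_1$ be the centre of the star, and let the classes be $c_1$ and $c_2$. Identify a set $E$ of leaves with the instance in which $A_1$ and the leaves in $E$ are observed to equal $1$. For numbers $x_i$, write $x(E)=\sum_{i\in E}x_i$.

### 5.1 Additive scores

**Proposition 5** *For each TANC on the star there are real numbers $x_0\le y_0$, and $x_i\le y_i$ for each leaf $i$, such that on every $E$:*

- *$c_2$ is discarded if and only if $x_0+x(E)>0$;*
- *$c_1$ is discarded if and only if $y_0+y(E)<0$.*

**Proof.** By logical independence, (1) compares a product of local lower probabilities with a product of local upper probabilities. Each product has at most $n+1$ factors.

Replace every zero upper probability by $s$, and every zero lower probability by $s^{n+2}$. For small $s>0$ this changes no outcome of the test, and no lower value exceeds the corresponding upper value.

For a leaf $i$, let $x_i$ be the logarithm of its lower factor under $c_1$ divided by its upper factor under $c_2$. Define $y_i$ with lower and upper exchanged. The factors of $C$ and $A_1$ together give $x_0$ and $y_0$. ■

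### 5.2 Clear and doubtful instances

We use distributions under which the attributes are independent given the class, with

$$P[c_1]=\sigma(\beta_0),\qquad P[A_i=1\mid c_1]=\sigma(\beta_i),\qquad P[A_i=1\mid c_2]=\sigma(-\beta_i),$$

and $\beta_1=0$. The log-odds of $c_1$ on $E$ are $\beta_0+\beta(E)$. If all $|\beta_i|\le1$, each cell has probability at least $\sigma(-1)^2/2>1/30$, so the distribution is $\gamma$-regular.

Put $\nu=\sqrt{L/N}$. Call $E$

- *clear* if $|\beta_0+\beta(E)|\ge\nu\sqrt{\kappa(|E|+2)}$;
- *doubtful* if $E\ne\emptyset$ and $|\beta_0+\beta(E)|\le\nu\sqrt{|E|}$.

For a regular distribution, a learner of caution at most $\kappa$ returns only the optimal class on a clear instance, with probability at least $1-\delta$.

**Proposition 6** *On a doubtful instance, a valid learner discards any given class with probability at most $\delta^{3/8}$.*

**Proof.** Subtract $s=(\beta_0+\beta(E))/|E|$ from each $\beta_i$ with $i\in E$. Under the resulting distribution $P'$ both classes are optimal, so the event has probability at most $\delta$.

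Let $\psi(\eta)=\log(1+e^\eta)$, for which $\psi''\le1/4$. Given the class, each modified attribute contributes to the second moment of $P/P'$ under $P'$ the factor

$$\exp\big(\psi(\beta_i+s)-2\psi(\beta_i)+\psi(\beta_i-s)\big)\le e^{s^2/4}.$$

For the whole sample, the second moment is at most $e^{N|E|s^2/4}\le e^{L/4}$. By the Cauchy–Schwarz inequality, the event has probability at most $(\delta e^{L/4})^{1/2}=\delta^{3/8}$ under $P$. ■

### 5.3 The lower bound

**Proof of Theorem 1(d).** For $\kappa=1/3$, a single leaf with log-odds $\nu$ is both clear and doubtful. Since $1-\delta>\delta^{3/8}$, the claim about arbitrary learners follows.

Now suppose that a valid TANC inducer has caution at most $\kappa=10^{-5}\sqrt n$.

*Step 1: the distribution.* Put

$$p=\Big\lfloor\frac{n-3}3\Big\rfloor,\qquad t=\Big\lfloor\frac{\sqrt p}{20}\Big\rfloor,\qquad r=\lceil6400\kappa\rceil,\qquad\varepsilon=40\nu\sqrt\kappa.$$

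For large $n$ and $N\ge n^{5/2}L$,

$$40(t-2)\ge\sqrt{n+1},\qquad p\varepsilon\le1,\qquad r<\sqrt p/2.\tag{15}$$

Choose disjoint sets $Q,Q',Z$ of $p$ leaves each, and two further leaves $g,h$. Set

$$\beta_0=2\varepsilon,\qquad\beta_i=-\varepsilon\ \ (i\in Q\cup Q'),\qquad\beta_g=(t-2)\varepsilon,\qquad\beta_h=(p-2)\varepsilon,$$

and let all other $\beta_i$ be zero. By (15), this distribution is regular.

*Step 2: ten tests.* Fix a set $J\subset Q$ of three leaves. Independently of the inducer, draw:

- a uniform leaf $j\in Q'$;
- a uniform $r$-subset $B$ of $Z$, and a uniform $t$-subset $I$ of $Q$;
- a uniform bijection $\pi:Q\to Q'$. For each pair $\{i,\pi(i)\}$, an independent fair coin puts one member in $T$ and the other in $T'$.

Consider the following instances, with the scores of Proposition 5.

| Test | Instance | Log-odds | Type | Required outcome |
|---|---|---|---|---|
| 1 | $\emptyset$ | $2\varepsilon$ | clear | $x_0>0$ |
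| 2 | $J$ | $-\varepsilon$ | clear | $y_0+y(J)<0$ |
| 3 | $\{g\}\cup Z$ | $t\varepsilon$ | clear | $x_0+x_g+x(Z)>0$ |
| 4 | $\{j\}$ | $\varepsilon$ | clear | $x_0+x_j>0$ |
| 5 | $B$ | $2\varepsilon$ | doubtful | $x_0+x(B)\le0$ |
| 6 | $J\cup B$ | $-\varepsilon$ | doubtful | $y_0+y(J)+y(B)\ge0$ |
| 7 | $\{h\}\cup T$ | $0$ | tie | $x_0+x_h+x(T)\le0$ |
| 8 | $\{g,h\}\cup T'$ | $(t-2)\varepsilon$ | clear | $x_0+x_g+x_h+x(T')>0$ |
| 9 | $\{g\}\cup I$ | $0$ | tie | $x_0+x_g+x(I)\le0$ |
| 10 | $I\cup Z$ | $(2-t)\varepsilon$ | clear | $y_0+y(I)+y(Z)<0$ |

Tests 5 and 6 each fail with probability at most $\delta^{3/8}$. Each of the others fails with probability at most $\delta$.

It follows that some TANC produced by the inducer has all the following properties, where the probabilities now refer only to the random instances:

- tests 1–3 hold;
- test 4 holds with probability at least $3/4$;
- tests 5 and 6 hold together with probability at least $1/10$;
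- tests 7 and 8 hold together with probability at least $21/22$;
- tests 9 and 10 hold together with probability at least $1/2$.

Indeed, by Markov's inequality, the probability that one of these properties fails is at most

$$3\delta+4\delta+\tfrac{20}9\delta^{3/8}+44\delta+4\delta<0.95.$$

Fix such a TANC. By test 1, we may rescale all its scores so that $x_0=1$.

*Step 3: the leaves of $Z$ carry much imprecision.* Tests 2, 5 and 6 imply $x(B)\le-1$ and $y(B)>0$. So $y(B)-x(B)\ge1$ with probability at least $1/10$. This difference is never negative, and its mean is $(r/p)(y(Z)-x(Z))$. Therefore

$$y(Z)-x(Z)\ge\frac p{10r}.\tag{16}$$

*Step 4: control of the negative scores in $Q$.* Let $D=x(T)-x(T')$. Tests 7 and 8 imply $D<x_g$. Since $D$ is symmetric, $x_g>0$, and $|D|\ge x_g$ has probability at most $1/11$.

For $i\in Q$, put $a_i=(-1-x_i)^+$. If $x_{\pi(i)}>-1$, then $|x_i-x_{\pi(i)}|\ge a_i$. By test 4, this happens with probability at least $3/4$ for each $i$. Apply Markov's inequality to the sum of $a_i^2$ over the remaining indices. With probability at least $1/2$,

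$$s^2:=\sum_{i\in Q}(x_i-x_{\pi(i)})^2\ge\tfrac12\|a\|_2^2.$$

Given $\pi$, the variable $D$ is a sum with independent random signs. Its second moment is $s^2$ and its fourth moment is at most $3s^4$. By the Paley–Zygmund inequality, $|D|\ge s/2$ with conditional probability at least $3/16$.

Hence $|D|\ge\|a\|_2/\sqrt8$ with probability at least $3/32$. As $3/32>1/11$, we conclude that $\|a\|_2\le3x_g$.

*Step 5: the leaves of $Z$ carry little imprecision.* The mean of $a(I)$ is

$$\frac tp\|a\|_1\le\frac t{\sqrt p}\|a\|_2\le\frac{3x_g}{20}.$$

So $a(I)>x_g/2$ has probability at most $3/10$, and some $I$ satisfies tests 9 and 10 together with $a(I)\le x_g/2$. For this $I$, test 9 gives

$$1+x_g\le-x(I)\le t+a(I)\le t+x_g/2.$$

Thus $1+x_g\le2t$ and $-x(I)\le2t$. Test 3 now gives $-x(Z)<2t$. Since $y_0\ge1$ and $y(I)\ge x(I)$, test 10 gives $y(Z)<2t$. Therefore

$$y(Z)-x(Z)<4t\le\sqrt p/5.$$

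Together with (16), this yields $r>\sqrt p/2$, which contradicts (15). ■

The proof uses the graph only through Proposition 5. It therefore applies also to separately specified naive credal classifiers.

## 6 Conclusions

Theorem 1 puts a value on the exchange proposed in [6]. For regular distributions and large samples, one separately specified credal net that must serve all instances loses a factor of order $\sqrt n$ in the worst case. A credal set free of that restriction loses only a constant. Linear time does not require the loss: the algorithm of [6] reaches the optimal order when the intervals (2) are adapted to the number of observed attributes.

These results have limits. Validity holds for each instance chosen independently of the data, and not for all instances at once. The constants in the bounds on caution depend on $\gamma$ and have not been optimized. The lower bound concerns stars and naive Bayes, and we do not know the exact price on other trees, such as chains. Finally, the graph is assumed to be given. If it is learned, even from the same data, and equals a fixed correct graph with probability at least $1-\delta'$, our error probabilities increase by at most $\delta'$. Nothing is claimed for a wrong graph.
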